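\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\MC}{\ensuremath{\mathrm{MC}}}
\newcommand{\CSP}{\ensuremath{\mathrm{CSP}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{co\mbox{-}NP}}}
\newcommand{\Logspace}{\ensuremath{\mathsf{Logspace}}}
\newcommand{\Ptime}{\ensuremath{\mathsf{P}}}
\newcommand{\FO}{\ensuremath{\mathbf{FO}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\Large\bf A Short Proof of the Dichotomy for Existential Positive Model Checking on Finite Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martin proved that evaluating existential positive sentences on a fixed finite relational structure $A$ is in \Logspace\ if $A$ has a constant endomorphism, and is \NP-complete otherwise. We give a simpler proof. Hardness comes from satisfiability by one explicit substitution, justified by a four-sentence lemma on the rows and transversals of a square matrix. The versions with equality, and the dual versions with the universal quantifier, follow at once. Separately, we prove Martin's dichotomy for universal disjunctive sentences with equality without appeal to Schaefer's theorem.
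\end{abstract}

\section{Introduction}

Fix a finite relational structure $A$ and a fragment $\mathcal{L}$ of first-order logic. The associated \emph{model checking problem} is to decide which sentences of $\mathcal{L}$ are true on $A$; its difficulty is what Vardi \cite{Vardi} calls expression complexity. For sentences built with $\wedge$ and $\exists$ this is the constraint satisfaction problem $\CSP(A)$, whose classification is the deep theorem of Bulatov \cite{Bulatov} and Zhuk \cite{Zhuk}. Once $\vee$ is admitted too, the answer is much plainer. Martin \cite{Martin} showed that the problem is in \Logspace\ if $A$ has a constant endomorphism, and is \NP-complete if it has none. This theorem, with its variants for equality and for the universal quantifier, is our subject.

Several proofs are known. Martin extracts an antireflexive graph from $A$, passes to its core, and then uses either not-all-equal satisfiability or the dichotomy theorem of Hell and Ne\v{s}et\v{r}il \cite{HN}. Hermann and Richoux \cite{HR} found the result independently, and Madelaine and Martin \cite{MM} derive it from cores and a Galois connection. The simplest proof we know of, and the closest to ours, is that of Bodirsky, Hermann and Richoux \cite{BHR}. They observe that two formulae which are satisfiable separately, but not together, can stand for the two literals of a propositional variable. The work lies in finding such a pair. For this they introduce \emph{local refutability} and take three steps. A pigeonhole construction shows that a finite structure with no constant endomorphism is not locally refutable (their Proposition~7). A recursion on formulae relates this property to unsatisfiable conjunctions of satisfiable atoms (Proposition~3). Finally, a shortest such conjunction is cut in two (Lemma~6).

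We keep their encoding of literals and replace all three steps by writing the pair down. Both formulae speak of a square matrix over $A$:
\begin{center}
``every row is an endomorphism'',\qquad ``every transversal is an endomorphism''.
\end{center}
Each is satisfiable because the identity is an endomorphism. If they hold together, then there is a constant endomorphism, because endomorphisms compose (Lemma~\ref{lem:matrix}). Thus we need no auxiliary property of structures, no pigeonhole construction and no search for a minimal formula, and we make no case distinction on sizes or arities. The saving is specific to finite structures, the setting of Martin's theorem; the method of \cite{BHR} covers infinite ones as well.

Our ingredients have antecedents. The formula that defines endomorphisms is the canonical query of Chandra and Merlin \cite{CM}. A close relative of the transversal formula describes multi-homomorphisms in \cite[Section~4.1]{ABB}. Minimising the size of an image is the usual way to show that cores exist. What we have not found elsewhere is the pairing of rows with transversals, and Lemma~\ref{lem:matrix} itself.

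Section~2 fixes notation. Section~3 treats the other unconditional dichotomy of \cite{Martin} for a one-quantifier fragment, that for $\{\vee,\forall,=\}$-\FO; Martin's use of Schaefer's theorem there is replaced by a direct argument in the Appendix. Section~4 contains the main proof, and depends only on Section~2. Section~5 discusses the limits of the method.

\section{Preliminaries}

We use the notation of \cite{Martin}. A \emph{structure} $A$ has a finite non-empty domain $|A|$, of size $||A||$, and finitely many relations, each of positive arity. A \emph{homomorphism} is a map between domains that sends the tuples of each relation into the corresponding relation. An \emph{endomorphism} of $A$ is a homomorphism from $A$ to itself.

A relation is \emph{$x$-valid} if it contains $(x,\ldots,x)$. The \emph{canonical relation} $R_A$ is the Cartesian product of the non-empty relations of $A$, and is empty if there are none. The constant map with value $x$ is an endomorphism precisely when every non-empty relation is $x$-valid. Hence
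\begin{equation}\label{eq:constant}
A \text{ has a constant endomorphism} \iff R_A \text{ is empty or $x$-valid for some } x.
\end{equation}

For $\Gamma\subseteq\{\wedge,\vee,\exists,\forall,=\}$, the logic $\Gamma$-\FO\ consists of the formulae built from relational atoms with the symbols of $\Gamma$. The problem $\Gamma$-$\MC(A)$ asks whether a given sentence of $\Gamma$-\FO\ is true on $A$. In particular, $\CSP(A)$ is $\{\wedge,\exists\}$-$\MC(A)$. Martin's \emph{Class~II} consists of $\{\wedge,\exists\}$ and $\{\vee,\forall\}$, and his \emph{Class~III} of $\{\wedge,\vee,\exists\}$ and $\{\wedge,\vee,\forall\}$, each with or without equality. If $\forall\notin\Gamma$, then $\Gamma$-$\MC(A)$ is in \NP: rename the bound variables apart, guess their values and evaluate.

The \emph{complement} $\overline{A}$ is obtained by complementing every relation of $A$. As in \cite{Martin}, when $\Gamma$ contains equality we count it among the relations of $A$, so that disequality is among those of $\overline{A}$. Let $\varphi^*$ be $\varphi$ with $\wedge,\vee$ interchanged and $\exists,\forall$ interchanged. De Morgan's laws give the \emph{duality}
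\begin{equation}\label{eq:dual}
A\models\varphi \iff \overline{A}\not\models\varphi^*.
\end{equation}

The main proof takes two standard facts from outside. Satisfiability of propositional formulae in 3-CNF is \NP-complete \cite{GJ}, and a fully parenthesised expression in $0,1,\wedge,\vee$ can be evaluated in \Logspace\ \cite{Lynch}. Section~3 and the Appendix also use that graph $n$-colourability is \NP-complete for each $n\geq3$, and that 2-satisfiability and the solvability of linear systems over $\mathbf{Z}_2$ are in \Ptime.

\section{Logics of Class II}

Three of these four logics give the constraint satisfaction problem or its dual. We consider only the fourth, $\{\vee,\forall,=\}$-\FO. A relation on $\{0,1\}$ is \emph{bijunctive} if it is defined by a 2-CNF formula, and \emph{affine} if it is defined by a linear system over $\mathbf{Z}_2$.

\begin{theorem}[Martin]\label{thm:classII}
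The problem $\{\vee,\forall,=\}$-$\MC(A)$ is in \Ptime\ if $||A||=1$, or if $||A||=2$ and $R_{\overline{A}}$ is bijunctive or affine. Otherwise it is \coNP-complete.
\end{theorem}

\begin{proof}
As in \cite{Martin}, we use (\ref{eq:dual}) to pass to $\CSP(\overline{A})$, which is in \NP\ and has disequality available. If $||A||=1$, there is only one assignment to test. If $||A||\geq3$, conjunctions of disequalities express $||A||$-colourability.

Let $|A|=\{0,1\}$ and $R=R_{\overline{A}}$. Then $R$ is defined by a conjunction of relations of $\overline{A}$. Conversely, every non-empty relation of $\overline{A}$, including $\neq$, is a projection of $R$, and an input that mentions an empty relation is false. So $\CSP(\overline{A})$ is polynomial-time equivalent to $\CSP(\{0,1\};R)$, which is classified by Proposition~\ref{prop:boolean} in the Appendix.
\end{proof}

Martin's statement also lists as tractable the cases where $R_{\overline{A}}$ is $0$-valid, $1$-valid, Horn or dual Horn. None of these occurs. A relation with $\neq$ as a projection has no constant tuple, and is closed under neither coordinatewise minimum (as Horn relations are) nor maximum (as dual Horn relations are).

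\section{Logics of Class III}

\subsection{$\{\wedge,\vee,\exists\}$-\FO\ and $\{\wedge,\vee,\exists,=\}$-\FO}

Let $|A|=\{1,\ldots,n\}$, and identify a map $h:|A|\to|A|$ with the tuple $(h(1),\ldots,h(n))$. A \emph{transversal} of an $n\times n$ matrix $M$ is a tuple $(M_{1j_1},\ldots,M_{nj_n})$ with one entry from each row; the columns $j_1,\ldots,j_n$ need not be distinct. When the entries of $M$ lie in $|A|$, its rows and its transversals are thus maps from $|A|$ to itself.

\begin{lemma}\label{lem:matrix}
If there is an $n\times n$ matrix over $|A|$ whose rows and transversals are all endomorphisms of $A$, then $A$ has a constant endomorphism.
\end{lemma}

\begin{proof}
Take such a matrix $M$ with the fewest distinct entries, and let $r$ be any of its rows. Since endomorphisms compose, applying $r$ to every entry of $M$ gives another such matrix, and all of its entries occur in the row $r$. By minimality, $r$ therefore contains every entry of $M$. So $M_{11}$ occurs in every row, and the constant tuple $(M_{11},\ldots,M_{11})$ is a transversal, hence an endomorphism.
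\end{proof}

\begin{proposition}\label{prop:hard}
If $A$ has no constant endomorphism, then $\{\wedge,\vee,\exists\}$-$\MC(A)$ is \NP-hard.
\end{proposition}

\begin{proof}
By definition, the endomorphisms of $A$ are the tuples that satisfy
\[
\delta(v_1,\ldots,v_n)\ :=\ \bigwedge_{R}\ \bigwedge_{(t_1,\ldots,t_k)\in R} R(v_{t_1},\ldots,v_{t_k}),
\]
where $R$ ranges over the relations of $A$. The conjunction is non-empty, since some map is not an endomorphism. For an $n\times n$ matrix $V=(v_{ij})$ of distinct variables, put
\[
\rho(V):=\bigwedge_{1\leq i\leq n}\delta(v_{i1},\ldots,v_{in}),
\qquad
\tau(V):=\bigwedge_{1\leq j_1,\ldots,j_n\leq n}\delta(v_{1j_1},\ldots,v_{nj_n}).
\]
Let $J$ be the matrix in which every row is the identity map $(1,\ldots,n)$. Then $J$ satisfies $\rho$. Every transversal of its transpose $J^{\mathsf T}$ is the identity map, so $J^{\mathsf T}$ satisfies $\tau$. By Lemma~\ref{lem:matrix}, no matrix satisfies both.

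Given a propositional formula $\theta$ in 3-CNF, take a matrix $V^p$ of fresh variables for each of its variables $p$. Replace each positive literal $p$ by $\rho(V^p)$ and each negative literal $\neg p$ by $\tau(V^p)$, and let $\varphi$ be the existential closure of the result. As $A$ is fixed, so are $\rho$ and $\tau$, and $\varphi$ is computable in polynomial time.

If an assignment satisfies $\theta$, give $V^p$ the value $J$ when $p$ is true and $J^{\mathsf T}$ when $p$ is false. Every true literal becomes a true formula, so $A\models\varphi$. Conversely, take matrices witnessing $A\models\varphi$, and declare $p$ true exactly when $\rho(V^p)$ holds. If $\tau(V^p)$ holds, then $\rho(V^p)$ does not, so $p$ is false. Thus every literal whose replacement holds is true, and $\theta$ is satisfied.
\end{proof}

For example, let $A$ be the clique $K_n$ with $n\geq2$. Then $\rho$ describes $n$ disjoint copies of $K_n$, and $\tau$ describes the complementary graph, which is complete $n$-partite. Each is $n$-colourable, but their union $K_{n^2}$ is not.

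\begin{theorem}[Martin]\label{thm:main}
Let $\Gamma$ be $\{\wedge,\vee,\exists\}$ or $\{\wedge,\vee,\exists,=\}$. If $R_A$ is empty or is $x$-valid for some $x\in|A|$, then $\Gamma$-$\MC(A)$ is in \Logspace. Otherwise it is \NP-complete.
\end{theorem}

\begin{proof}
Equality, when present, is one of the relations of $A$, so it needs no separate treatment. The problem is in \NP. By (\ref{eq:constant}) and Proposition~\ref{prop:hard}, it remains to give an algorithm when $A$ has a constant endomorphism, say with value $x$.

Let $B$ be the substructure induced on $\{x\}$. There are homomorphisms from $A$ to $B$ and from $B$ to $A$. A homomorphism preserves the truth of atoms, and hence of all formulae built from them by $\wedge$, $\vee$ and $\exists$. So $A$ and $B$ agree on every input. On the one-element structure $B$, the quantifiers may be erased and each atom replaced by $0$ or $1$ according to its relation symbol. The resulting expression can be evaluated in \Logspace.
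\end{proof}

\subsection{$\{\wedge,\vee,\forall\}$-\FO\ and $\{\wedge,\vee,\forall,=\}$-\FO}

\begin{theorem}[Martin]\label{thm:dual}
Let $\Gamma$ be $\{\wedge,\vee,\forall\}$ or $\{\wedge,\vee,\forall,=\}$. If $R_{\overline{A}}$ is empty or is $x$-valid for some $x\in|A|$, then $\Gamma$-$\MC(A)$ is in \Logspace. Otherwise it is \coNP-complete. When $\Gamma$ contains equality, the first case occurs exactly when $||A||=1$.
\end{theorem}

\begin{proof}
Apply the equality-free case of Theorem~\ref{thm:main} to $\overline{A}$, and use (\ref{eq:dual}). For the last claim, use (\ref{eq:constant}). On one element the identity is a constant endomorphism, while on two or more no constant map preserves disequality.
\end{proof}

\section{Further Work}

Lemma~\ref{lem:matrix} needs the domain to be finite. Over $(\mathbf{N};\neq)$, which has no constant endomorphism, an infinite matrix with distinct entries has only endomorphisms for its rows and transversals.

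The method also stops short of the promise problem, in which sentences true on $A$ are to be told from sentences false on a second structure $B$. Asimi, Barto and Butti \cite{ABB} classify this problem for $\{\wedge,\vee,\exists\}$-\FO\ using a hardness theorem for hypergraph colouring. An incompatible pair need not exist there. Two formulae of this logic that are each satisfiable on $K_2$ are jointly satisfiable on $K_4$, as one sees by pairing the two assignments. It would be interesting to have a proof of their theorem as short as the one above.

Finally, the four-way classification of $\{\wedge,\vee,\exists,\forall\}$-$\MC(A)$ in \cite{MM} has been reproved in \cite{BKMMW} by means of formulae that ``break'' $\wedge$ or $\vee$. That proof does not exhibit the formulae. One may ask whether they can be written down from $A$ as directly as $\rho$ and $\tau$.

\begin{thebibliography}{99}

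\bibitem{ABB}
{\sc Asimi, K., Barto, L., and Butti, S.}
Fixed-template promise model checking problems.
arXiv:2205.04787 (2022).

\bibitem{BHR}
{\sc Bodirsky, M., Hermann, M., and Richoux, F.}
Complexity of existential positive first-order logic.
{\em J. Logic Comput. 23} (2013), 753--760. Statements are numbered as in arXiv:1011.4757.

\bibitem{BKMMW}
{\sc Bodirsky, M., Kozik, M., Madelaine, F., Martin, B., and Wrona, M.}
Model-checking positive equality free logic on a fixed structure (direttissima).
arXiv:2408.13840 (2024).

\bibitem{Bulatov}
{\sc Bulatov, A.}
A dichotomy theorem for nonuniform CSPs.
In {\em FOCS} (2017).

\bibitem{CM}
{\sc Chandra, A., and Merlin, P.}
Optimal implementation of conjunctive queries in relational data bases.
In {\em STOC} (1977), pp.~77--90.

\bibitem{GJ}
{\sc Garey, M., and Johnson, D.}
{\em Computers and Intractability}.
Freeman, 1979.

\bibitem{HN}
{\sc Hell, P., and Ne\v{s}et\v{r}il, J.}
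On the complexity of $H$-coloring.
{\em J. Combin. Theory Ser. B 48} (1990), 92--110.

\bibitem{HR}
{\sc Hermann, M., and Richoux, F.}
On the computational complexity of monotone constraint satisfaction problems.
In {\em WALCOM} (2009), pp.~286--297.

\bibitem{Lynch}
{\sc Lynch, N.}
Log space recognition and translation of parenthesis languages.
{\em J. ACM 24} (1977), 583--590.

\bibitem{MM}
{\sc Madelaine, F., and Martin, B.}
On the complexity of the model checking problem.
{\em SIAM J. Comput. 47} (2018), 769--797. See also arXiv:1210.6893.

\bibitem{Martin}
{\sc Martin, B.}
Dichotomies and duality in first-order model checking problems.
arXiv:cs/0609022 (2006).

\bibitem{Schaefer}
{\sc Schaefer, T.}
The complexity of satisfiability problems.
In {\em STOC} (1978), pp.~216--226.

\bibitem{Vardi}
{\sc Vardi, M.}
The complexity of relational query languages.
In {\em STOC} (1982), pp.~137--146.

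\bibitem{Zhuk}
{\sc Zhuk, D.}
A proof of the CSP dichotomy conjecture.
{\em J. ACM 67} (2020).

\end{thebibliography}

\section{Appendix: Boolean Relations with Disequality}

The following special case of Schaefer's theorem \cite{Schaefer} is used only for Theorem~\ref{thm:classII}. The plan, to obtain binary clauses from a non-affine relation and ternary ones from a non-bijunctive relation, is Schaefer's. It is short here because disequality lets us negate variables from the outset.

\begin{proposition}\label{prop:boolean}
Let $R\subseteq\{0,1\}^k$ have $\neq$ as one of its projections. Then $\CSP(\{0,1\};R)$ is in \Ptime\ if $R$ is bijunctive or affine, and is \NP-hard otherwise.
\end{proposition}

\begin{proof}
If $R$ is bijunctive or affine, substituting its definition turns an input into a 2-CNF formula or a linear system. Suppose that it is neither. Call a relation \emph{definable} if it can be defined from $R$ with $\wedge$ and $\exists$, the constants $0$ and $1$ being allowed as arguments. Since $\neq$ is definable, negating a coordinate of a definable relation gives a definable relation.

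\emph{Implication is definable.} A non-empty relation closed under $(a,b,c)\mapsto a+b+c$ is a coset of a subspace of $\mathbf{Z}_2^k$, and so is affine. Hence there are $a,b,c\in R$ with $a+b+c\notin R$. After negating the coordinates where $a$ is $1$, we may suppose that $a=0$. Put $0$, $u$, $v$ or $w$ in the $i$th place according as $b_ic_i$ is $00$, $10$, $01$ or $11$. This defines a relation $S(u,v,w)$ that contains $000$, $101$ and $011$, but not $110$. Now
\[
\begin{array}{lll}
\exists w\,S(u,v,w) & \text{defines } \{00,01,10\} & \text{if } 111\notin S,\\
S(u,v,1) & \text{defines } \{01,10,11\} & \text{if } 111\in S \text{ and } 001\notin S,\\
S(u,u,w) & \text{defines } \{00,01,11\} & \text{if } 111\in S \text{ and } 001\in S.
\end{array}
\]
Each of these is implication, up to negating coordinates.

\emph{Ternary clauses are definable.} The relation $R$ is the conjunction of the minimal clauses that it implies. As it is not bijunctive, one of these has $m\geq3$ literals. After permuting and negating coordinates, we may suppose that this clause is $v_1\vee\cdots\vee v_m$. Let
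\[
Q(u_1,u_2,u_3):=\exists v_{m+1}\ldots\exists v_k\ R(u_1,u_2,u_3,0,\ldots,0,v_{m+1},\ldots,v_k).
\]
The clause gives $000\notin Q$. By its minimality, for each $i\leq m$ some tuple of $R$ has a $1$ in place $i$ and in no other of the first $m$ places. So $100,010,001\in Q$. It follows that
\[
\exists u_1\exists u_2\exists u_3\ \bigl(Q(u_1,u_2,u_3)\wedge(u_1\to w_1)\wedge(u_2\to w_2)\wedge(u_3\to w_3)\bigr)
\]
defines $w_1\vee w_2\vee w_3$. Negating coordinates gives the other ternary clauses. Hence 3-satisfiability reduces to $\CSP(\{0,1\};R)$ with constants allowed.

\emph{The constants can be removed.} Return to the original relation $R$. Replace $0$ and $1$ throughout an input by new existential variables $z_0$ and $z_1$, and add $z_0\neq z_1$, written as a projection of $R$. If $R$ is closed under negating all coordinates at once, then a solution with $(z_0,z_1)=(1,0)$ can be negated to give one with $(z_0,z_1)=(0,1)$. If not, choose $t\in R$ whose negation is not in $R$, and add the atom $R(z_{t_1},\ldots,z_{t_k})$. This holds when $(z_0,z_1)=(0,1)$ and fails when $(z_0,z_1)=(1,0)$. In both cases the new input is true exactly when the old one is.
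\end{proof}

\end{document}
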